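\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclarePairedDelimiter{\nrm}{\|}{\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\textbf{Is Minibatching Still Optimal?\\ Local Steps and Interpolation Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interpolation learning with smooth convex losses when $M$ machines communicate $R$ times and each computes $K$ gradients, on fresh samples, between communications. We prove that every such algorithm has worst-case error $\Omega(R^{-2}\min\{1,(\log R)/K\})$, however large $M$ is. The accelerated minibatch method of \citet{ws21}, which takes no local steps, is therefore optimal up to a universal constant whenever $K\le\log R$. This threshold is correct up to a power: with $K=(\log R)^{O(k)}$ and enough machines, a new one-pass method divides the error by order $k^2$. These results answer a question of \citet{ndg26}, who placed the minimax rate between two candidates. It equals neither. Fresh samples are strictly weaker than reused samples, and strictly stronger than an oracle with the same variance. Our separations are polylogarithmic, and we do not determine the rate for large $K$.
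\end{abstract}

\section{Introduction}

Large models are trained on many machines, and these machines can usually compute gradients much faster than they can synchronize. There are two common ways to use the time between synchronizations. A machine can evaluate all of its gradients at one point, which enlarges the minibatch, or it can take local steps. Which is better is a basic question about parallel training.

We consider this question for interpolation learning, where one parameter vector attains zero loss on every example. Minibatching is well understood here. \citet{ws21} showed that $R$ accelerated steps with minibatches of size $MK$ reach error of order $R^{-2}+(MKR)^{-1}$, and that no minibatch method does better. The second term is unavoidable for every learning rule, so local steps can only improve the first. They do improve it, to roughly $1/(KR^2)$, if the expected loss is quadratic or if each example may be differentiated repeatedly \citep{ndg26}. The remaining case is the one in which \citeauthor{ws21}'s method was analyzed: general smooth convex losses, with each example used once.

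The difficulty is that sample gradients have structured noise. The gradient of a smooth convex function cannot change much between two points unless the Bregman divergence between them is large. Existing proofs that local steps are useless rely on noise that changes abruptly as the algorithm progresses, which this rules out. Variance reduction exploits the structure, but it needs two gradients of the same example.

\subsubsection*{Our contributions}
In Section~\ref{sec:lower}, we prove that local steps on fresh samples reduce the $R^{-2}$ term by a factor of at most $O(1+K/\log R)$. In particular, for any fixed $K$, their benefit as $R\to\infty$ is bounded by a universal constant. The bound covers all randomized algorithms and does not weaken with the number of machines.

In Section~\ref{sec:upper}, we show that the structure of the noise can nevertheless be used without ever revisiting an example. Given enough machines, our method performs about $\log K/\log\log R$ accelerated steps per round.

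In Section~\ref{sec:oracles}, we remove the logarithmic losses from two known bounds for the neighboring oracle models. It follows that the three models have three different minimax rates.

Finally, in Section~\ref{sec:speedup}, we obtain the minimax rate up to constants for $K\le\log_2(2R)$, also when the minimum loss is positive, and we bound the number of machines that can give a linear speedup.

\section{Setting and Background}

The goal is to minimize $L(w)=\E_{z\sim\mathcal D}\,\ell(w;z)$ over $w\in\R^d$, with guarantees that do not depend on $d$. We use the assumptions of \citet{ws21}.

\begin{assumption}\label{as:loss}
For almost every $z$, the loss $\ell(\cdot\,;z)$ is non-negative and convex, and its gradient is $H$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:min}
The minimum $L^*$ of $L$ is attained at a point $w^*$ with $\nrm{w^*}\le B$.
\end{assumption}

Interpolation means that $L^*=0$. Assumption~\ref{as:loss} implies \citep[Theorem 2.1.5]{nesterov04}
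\begin{equation}\label{eq:coco}
\ell(u;z)-\ell(w;z)-\inner{\nabla\ell(w;z)}{u-w}\ \ge\ \frac1{2H}\nrm{\nabla\ell(u;z)-\nabla\ell(w;z)}^2 .
\end{equation}
Under interpolation, $\ell(w^*;z)$ and $\nabla\ell(w^*;z)$ vanish almost surely, so
\begin{equation}\label{eq:self}
\nrm{\nabla\ell(w;z)}^2\le 2H\ell(w;z).
\end{equation}

\begin{definition}
A \emph{one-pass algorithm} runs $M$ machines for $R$ rounds. In each round, each machine makes at most $K$ sequential queries. A query $w\in\R^d$ is answered with $\ell(w;z)$ and $\nabla\ell(w;z)$ for a fresh $z\sim\mathcal D$. Each query is a measurable function of a shared random seed, all replies from earlier rounds, and the same machine's earlier replies in the current round. The output $\hat w$ is a measurable function of the seed and all replies.
\end{definition}

This class includes minibatch SGD and Local SGD with any inner or outer momentum. It places no limit on computation, memory, or the size of messages.

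We compare it with two other models having the same pattern of communication. A \emph{two-point algorithm} may use one sample for two queries. With a \emph{weak growth oracle} there are no sample losses. The objective $L$ is convex and $H$-smooth and satisfies Assumption~\ref{as:min} with $L^*=0$, and a query returns a random vector $g$ with $\E g=\nabla L(w)$ and $\E\nrm g^2\le 2HL(w)$. By \eqref{eq:self}, sample gradients under interpolation form such an oracle.

\subsection*{Related Work}

Improving on \citet{cotter11}, \citet[Theorem 1]{ws21} give an accelerated minibatch method. Under Assumptions~\ref{as:loss} and~\ref{as:min}, with $R$ steps and minibatches of size $MK$, it guarantees
\begin{equation}\label{eq:ws}
\E L(\hat w)-L^*\le c\cdot\left(\frac{HB^2}{R^2}+\frac{HB^2}{MKR}+\sqrt{\frac{HB^2L^*}{MKR}}\right).
\end{equation}
Their Theorem 4 shows that the last two terms are necessary for any learning rule with $MKR$ samples. Their lower bound for the first term counts sequential gradient steps. It gives only $HB^2/(KR)^2$ once local steps are allowed.

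For oracles with uniformly bounded variance, \citet{wbss21} show that the better of minibatching and using a single machine is optimal up to a factor $\log^2M$. Their hard oracle does not return gradients of smooth convex losses. They ask whether that structure, or repeated access to samples, permits faster methods. Repeated access is the basis of distributed variance reduction \citep{lee15}. Local SGD has also been analyzed under interpolation \citep{qin22} and with outer momentum \citep{khaled25}.

The closest work is that of \citet{ndg26}, who study these oracle models under interpolation. When $H$ is the only smoothness bound available, their results involve the two rates
\begin{equation}\label{eq:candidates}
\epsilon_{\rm slow}=\min\left\{\frac{HB^2}{KR},\ \frac{HB^2}{R^2}+\frac{HB^2}{MKR}\right\},
\qquad
\epsilon_{\rm fast}=\frac{HB^2}{KR^2}+\frac{HB^2}{MKR}.
\end{equation}
Up to logarithmic factors, they show that the minimax rate is $\epsilon_{\rm slow}$ for weak growth oracles, and $\epsilon_{\rm fast}$ for quadratic $L$ or with unrestricted sample reuse. For one-pass algorithms, their Theorem 4.3 places it between constant multiples of $\epsilon_{\rm fast}/\log^2(eM)$ and $\epsilon_{\rm slow}$. They leave open whether fresh samples are strictly weaker than reused ones. We improve both ends of this interval.

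\section{A Lower Bound for One-Pass Methods}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $H,B>0$ and $M,K,R\ge1$, there is a dimension $d=O(KR^9\log(2MKR))$ in which the following holds. For every one-pass algorithm, there is a problem satisfying Assumptions~\ref{as:loss} and~\ref{as:min} with $L^*=0$ on which
\[
\E L(\hat w)\ \ge\ 10^{-8}\cdot\frac{HB^2}{R^2}\cdot\min\left\{1,\ \frac{\log_2(2R)}{K}\right\}.
\]
\end{theorem}

Thus no one-pass method has a guarantee of the form $HB^2/(a(K)R^2)$ with $a(K)\to\infty$, even with arbitrarily many machines. Quadratic objectives do allow such a guarantee, with $a(K)$ proportional to $K$.

The proof is in Appendix~\ref{app:lower}. As in the parallel lower bound of \citet{nemirovski94}, the loss is built from a maximum over levels, and passing level $j$ requires finding a hidden unit vector $v_j$. We put each $v_j$ in its own block of coordinates and smooth the maximum. At level $j$, block $j$ of the gradient resembles $-\beta v_j+\sigma\xi$, where $\xi$ is Gaussian noise of roughly unit length. If only one level can be passed per round, the error is of order $\beta^2HB^2/R^2$.

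From $K$ replies, a machine obtains a vector whose correlation with $v_j$ is about $\beta\sqrt K/\sigma$. We make this vector useless by penalizing its component orthogonal to $v_j$ with slope $\gamma\approx\beta^2\sqrt K/\sigma$. The penalty plays a role similar to the wall function of \citet{bubeck19}. However, its gradient also reveals $v_j$, and it can be queried at much earlier levels, where the noise in block $j$ has size only about $1$. To stop the machine from running a power method there, we need $\gamma\sqrt K\lesssim1$. Together these conditions allow $\beta^2\approx\sigma/K$.

It remains to make $\sigma$ large. In our scaling, \eqref{eq:coco} lets the noise change by only $O(\sqrt m)$ over $m$ levels, which suggests $\sigma=O(1)$. But suppose that at level $j$ the noise in block $i$ has size $\log(R/(1+|i-j|))$. Shifting this profile by $m$ changes it by $O(\sqrt m)$ in Euclidean norm, while its peak is $\log R$. This is the familiar example of an unbounded function with a half-order modulus of continuity in $L^2$. It lets us take $\sigma\approx\log R$ with losses that are individually convex and smooth.

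\section{A Better One-Pass Method}\label{sec:upper}

The upper bound $\epsilon_{\rm slow}$ improves on minibatching only for $K>R$, so one might expect Theorem~\ref{thm:lower} to extend that far. In fact, any constant speedup is possible with $K$ polylogarithmic in $R$.

Algorithm~\ref{alg:main} runs in stages. In stage $s\ge1$, set $\tau=2^{-s}$ and define a function $\mu$, coefficients $C_t$, and sample sizes $n_t$ by
\begin{equation}\label{eq:coefs}
\mu(q)=\Big(1-\big(1-\tfrac\tau2\big)q\Big)^{s/(s+1)},\qquad
\sum_{t\ge0}C_tq^t=\frac1{(1-q)\mu(q)},\qquad
n_t=(s+1)^2(t+1)^4 .
\end{equation}
With exponent $1$ in place of $s/(s+1)$, the $C_t$ would be the usual momentum weights on past gradients.

\begin{algorithm}[t]
\caption{Accelerated SGD with Independent Histories}\label{alg:main}
\begin{algorithmic}
\STATE $y=u=0$
\FOR{$s=1,\dots,S$}
\STATE Set $\tau=2^{-s}$ and $T=64/\tau$, and define $C_t,n_t$ by \eqref{eq:coefs}
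\STATE For each $j\le T$, make $2/\tau$ independent calls to $\mathsf{Sample}(j)$, and let $(\bar Y_j,\bar G_j)$ be their average
\STATE $y\leftarrow\frac1T\sum_{j\le T}\bar Y_j$ and $u\leftarrow u-\frac1{2H\tau}\sum_{j\le T}\bar G_j$
\ENDFOR
\STATE \textbf{Return:} $\hat w=y$
\STATE
\STATE \textbf{Procedure} $\mathsf{Sample}(j)$:
\STATE \quad For each $1\le t<j$, make $n_t$ new independent calls to $\mathsf{Sample}(j-t)$, and let $\tilde G_t$ average their gradients
\STATE \quad $Y=y+\tau C_{j-1}(u-y)-\frac1{2H}\sum_{t=1}^{j-1}C_t\tilde G_t$
\STATE \quad Return $(Y,\nabla\ell(Y;z))$ for a fresh $z\sim\mathcal D$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $K\le R$ and
\[
k=1+\left\lfloor\frac{\log K}{2\log(16\log_2(2R))}\right\rfloor .
\]
There are $S$ and $M$, depending only on $K$ and $R$, for which Algorithm~\ref{alg:main} is a one-pass algorithm with $M$ machines, $R$ rounds and $K$ queries per round. In every dimension, under Assumptions~\ref{as:loss} and~\ref{as:min} with $L^*=0$, it guarantees
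\[
\E L(\hat w)\le 2^{18}\cdot\frac{HB^2}{k^2R^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The usual analysis of accelerated SGD pays for the variance of every step, and so it needs minibatches as large as the number of steps. We avoid this cost by arranging that the \emph{distribution} of the noise in the query point changes slowly from step to step. The expected loss depends only on this distribution. In the analysis, we may therefore couple all steps so that they use the same samples, and then apply \eqref{eq:coco}, although the algorithm never reuses a sample.

The noise at one step feeds into the noise at later steps. Averaging over independent histories reduces this feedback to order $1/\log R$. The fractional exponent in \eqref{eq:coefs} lets acceleration tolerate feedback of that size at a constant cost. In the language of robust control, $\mu$ is a multiplier of the type of \citet{zf68}, which \citet{lrp16} used to analyze optimization methods. The recursive sampling resembles multilevel Picard iteration \citep{ehjk19}.

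\section{Weaker and Stronger Oracles}\label{sec:oracles}

The logarithmic factors in the known bounds for the other two models would obscure a comparison with our results, so we remove them. A small change to our construction gives the following, proved in Appendix~\ref{app:wg}.

\begin{theorem}\label{thm:wg}
For all $H,B>0$ and $M,K,R\ge1$, there is a dimension in which every algorithm has, for some weak growth oracle,
\[
\E L(\hat w)\ge10^{-8}\cdot HB^2\min\left\{\frac1{R^2},\frac1{KR}\right\}.
\]
\end{theorem}

In the other direction, two gradients per sample suffice for the rate $\epsilon_{\rm fast}$.

\begin{theorem}\label{thm:two}
For all $M,K,R\ge1$, there is a two-point algorithm that, under Assumptions~\ref{as:loss} and~\ref{as:min} with $L^*=0$, guarantees for a universal constant $c$
\[
\E L(\hat w)\le c\cdot\left(\frac{HB^2}{KR^2}+\frac{HB^2}{MKR}\right).
\]
\end{theorem}

The method, given in Appendix~\ref{app:two}, is a variant of accelerated SVRG \citep{jz13,allenzhu18,zhou18}. Only one machine ever reuses a sample.

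To compare the models, let $\epsilon(M,K,R)$ be the minimax error under interpolation, in the worst dimension. Define the gain from local steps as
\[
\Gamma=\sup_M\ \frac{HB^2}{R^2\,\epsilon(M,K,R)}.
\]
Theorems~\ref{thm:lower}--\ref{thm:two} immediately give the following.

\begin{corollary}\label{cor:three}
There are universal constants $c,c'>0$ such that, for $R\ge16$ and $K\le R$,
\[
\Gamma_{\text{weak growth}}\le c',\qquad
c\left(\frac{\log K}{\log\log R}\right)^2\le\Gamma_{\text{one-pass}}\le c'\left(1+\frac K{\log R}\right),\qquad
\Gamma_{\text{two-point}}\ge cK .
\]
\end{corollary}

Taking $K=R\to\infty$ with $M$ large, the one-pass rate differs from each of the candidates in \eqref{eq:candidates} by an unbounded factor. The separation from two-point algorithms needs only $M\ge R$, where it is $\Omega(\min\{K,\log R\})$.

\section{The Optimality of Minibatching and the Parallelization Speedup}\label{sec:speedup}

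Combining Theorem~\ref{thm:lower} with \eqref{eq:ws} and with the sample complexity bound quoted after it gives a tight rate.

\begin{corollary}\label{cor:optimal}
Let $K\le\log_2(2R)$ and $0\le\bar L\le HB^2$. For every $M$, the minimax excess loss of one-pass algorithms, over problems in all dimensions that satisfy Assumptions~\ref{as:loss} and~\ref{as:min} with $L^*\le\bar L$, is within universal constant factors of
\[
\frac{HB^2}{R^2}+\frac{HB^2}{MKR}+\sqrt{\frac{HB^2\bar L}{MKR}} .
\]
It is attained by the accelerated minibatch method of \citet{ws21}.
\end{corollary}

Under interpolation, a method has a linear speedup if its error is $O(HB^2/(MKR))$. Minibatching achieves this for $M\lesssim R/K$, and Theorem~\ref{thm:two} achieves it for $M\lesssim R$. By Theorem~\ref{thm:lower}, a one-pass method can achieve it only if
\[
M\lesssim\frac{R}{\min\{K,\log_2(2R)\}} .
\]
So for $K\le\log_2(2R)$, a second gradient per sample multiplies the number of usable machines by order $K$. Local steps on fresh samples multiply it by at most a constant.

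\section{Conclusion}

We showed that one-pass local steps improve on accelerated minibatching by more than a constant only if their number grows with the number of rounds. A large fixed speedup requires $\Omega(\log R)$ local gradients per round, and $(\log R)^{O(1)}$ suffice. This behavior differs from that of weak growth oracles, of quadratic objectives, and of methods that reuse samples.

Our results fall short of a full characterization in two ways. First, for $K\gg\log R$, the bounds on the one-pass gain in Corollary~\ref{cor:three} are far apart. In particular, we do not rule out that $\epsilon_{\rm fast}$ is attainable up to logarithmic factors. Second, Algorithm~\ref{alg:main} uses a number of machines that is at least exponential in $R$. It limits how far a lower bound valid for all $M$ can extend, but it is not a practical method. Drawing histories from a shared pool might reduce $M$ to a polynomial, and we have not proved this.

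\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The construction.}
Let $N=R+1$ and $J=\lfloor\log_2N\rfloor+1$. The noise profile is
\[
h(t)=1+\sum_{l=0}^{J-1}\big(1-2^{-l}|t|\big)_+,\qquad h_0:=h(0)=J+1 .
\]
Note that $1\le h\le h_0$, that $J\le N$, and that $h_0\ge\log_2(2R)$. We will choose parameters satisfying
\begin{equation}\label{eq:params}
0<\gamma\le\beta\le1,\qquad \frac1{4N}\le\rho\le\frac12,\qquad \beta\rho\le\frac\gamma2 .
\end{equation}
Set $\delta=\gamma/(42N^4)$, so that $\delta\le\gamma\rho/2$.

Write $w=(w_1,\dots,w_N)$ with $w_i\in\R^D$, and fix unit vectors $v_1,\dots,v_N\in\R^D$. A sample is $\xi=(\xi_1,\dots,\xi_N)$, with independent blocks $\xi_i\sim\mathcal N(0,I/D)$. For $v,x\in\R^D$, define the penalty
\[
\omega_v(x)=\max_{u\in U_v}\Big\{\inner ux-\tfrac12\nrm u^2\Big\},\qquad U_v=\{u:\nrm u\le\gamma,\ |\inner uv|\le\delta\}.
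\]
It is non-negative, convex and $1$-smooth, and its gradient is the projection of $x$ onto $U_v$. Taking $v=0$ gives a penalty $\omega_0$ that involves no hidden vector. For $j=1,\dots,N$, level $j$ is the function
\[
F_j(w;\xi)=3N+(N-j)\Big(1+2N^2\delta\sqrt{1+\nrm w^2}\Big)-\beta\inner{v_j}{w_j}+\sum_{i=j}^N\omega_{v_i}(w_i)+\sum_{i=1}^Nh(i-j)\inner{\xi_i}{w_i}.
\]
For $\lambda\in\R^N$, write $\Lambda_i=\sum_{j\ge i}\lambda_j$, and define the positive definite form $Q(\lambda)=N\Lambda_1^2+\sum_{i=1}^N\Lambda_i^2$. Let
\begin{equation}\label{eq:f}
f(w;\xi)=\max_{\lambda\ge0,\ \Lambda_1\le1}\Big\{\sum_{j}\lambda_jF_j(w;\xi)-\tfrac12Q(\lambda)\Big\}.
\end{equation}
The maximizer $\lambda$ is unique, so $\nabla f=\sum_j\lambda_j\nabla F_j$. Call $\xi$ \emph{typical} if $\nrm{\xi_i}\le2$ and $|\inner{\xi_i}{v_i}|\le\delta$ for all $i$. The loss is $\ell(w;\xi)=f(w;\xi)$ for typical $\xi$, and $\ell(w;\xi)=0$ otherwise.

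\begin{lemma}\label{lem:penalty}
Let $v$ be a unit vector.
\begin{enumerate}
\item[(a)] If $|\inner vx|\le\delta\nrm x$, then $\omega_v$ and $\omega_0$ have the same value and gradient at $x$.
\item[(b)] If $|\inner vx|\le\rho\nrm x$, then $\omega_v(x)-\beta\inner vx\ge-\frac12$, and $\nabla\omega_v(x)=ax+a'v$ with $|a'|\le2\gamma\rho$. The numbers $a$, $a'$ and $\omega_v(x)$ depend only on $\nrm x$ and $\inner vx$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), the projection of $x$ onto the ball $U_0$ already lies in $U_v$.

Part (b) is trivial for $x=0$. Otherwise let $x^\perp=x-\inner vxv$, so that $\nrm{x^\perp}\ge\frac23\nrm x$. The choice $u=\gamma x^\perp/\nrm{x^\perp}$ gives $\omega_v(x)\ge\frac\gamma2\nrm x-\frac12\ge\beta\inner vx-\frac12$. By rotational symmetry, the projection of $x$ onto $U_v$ is $ax^\perp+bv$, with coefficients determined by $\nrm x$ and $\inner vx$. It lies in $U_v$, so $|a|\nrm{x^\perp}\le\gamma$ and $|b|\le\delta$. Hence $a'=b-a\inner vx$ satisfies $|a'|\le\delta+\frac32\gamma\rho\le2\gamma\rho$.
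\end{proof}

\begin{lemma}\label{lem:valid}
Every $\ell(\cdot\,;\xi)$ is non-negative, convex and $531$-smooth. It vanishes at $w^*=\frac{6N}\beta(v_1,\dots,v_N)$, which has norm $B_0=6N^{3/2}/\beta$.
\end{lemma}
\begin{proof}
Fix a typical $\xi$. Taking $\lambda=0$ shows that $f\ge0$. Each $F_j$ is convex, so $f$ is convex. Using $\omega_v(av)\le\delta|a|$ and $\sqrt{1+B_0^2}\le2B_0$, we get
\[
F_j(w^*;\xi)\le4N-6N+\frac\delta\beta\big(24N^{9/2}+6N^2+12N^3\big)\le-N .
\]
Thus $f(w^*;\xi)=0$.

For smoothness, we claim that for all $w$ and all $\lambda\in\R^N$, with entries of either sign,
\begin{equation}\label{eq:jacobian}
\nrm[\Big]{\sum_j\lambda_j\nabla F_j(w;\xi)}\le23\sqrt{Q(\lambda)} .
\end{equation}
Write $Q=Q(\lambda)$ and $\Lambda_{N+1}=0$, and note that $\nrm\lambda\le2\sqrt Q$. We treat the four non-constant terms of $F_j$ in order. The first contributes at most $2N^2\delta N^{3/2}\nrm\lambda\le\sqrt Q$. The second contributes $\beta\nrm\lambda\le2\sqrt Q$. The third contributes $(\Lambda_1-\Lambda_{i+1})\nabla\omega_{v_i}(w_i)$ in block $i$, for a total norm of at most $2\sqrt Q$.

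The fourth contributes $(\Lambda_1+(\tilde h*\lambda)_i)\xi_i$ in block $i$, where $\tilde h=h-1$. Extend $\Lambda$ to $\mathbb Z$ by setting $\Lambda_i=\Lambda_1$ for $-N<i\le0$ and $\Lambda_i=0$ for $i\le-N$ or $i>N$. The extension has squared norm $Q$. Its differences $\Lambda_j-\Lambda_{j+1}$ equal $\lambda_j$ for $1\le j\le N$, and vanish elsewhere except at $j=-N$. That entry does not affect the convolution with $\tilde h$ at any $i\ge1$, since $\tilde h$ is supported on $[-N,N]$.

Let $x=|\sin(\vartheta/2)|$. Differencing has a Fourier multiplier of modulus $2x$. For an integer $m$, the tent $(1-|t|/m)_+$ has Fourier transform $\sin^2(m\vartheta/2)/(mx^2)\le\min\{m,1/(mx^2)\}$. So the map from $\Lambda$ to the convolution has a multiplier of modulus at most
\[
2\sum_{l\ge0}\min\Big\{2^lx,\frac1{2^lx}\Big\}\le8 .
\]
By Parseval's identity, the fourth term has norm at most $2(\sqrt N|\Lambda_1|+8\sqrt Q)\le18\sqrt Q$. This proves \eqref{eq:jacobian}.

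Now let $\lambda,\lambda'$ be the maximizers in \eqref{eq:f} at $w,w'$. Adding their optimality conditions and applying \eqref{eq:jacobian} to $\lambda-\lambda'$ gives
\[
Q(\lambda-\lambda')\le\sum_j(\lambda_j-\lambda_j')\big(F_j(w;\xi)-F_j(w';\xi)\big)\le23\sqrt{Q(\lambda-\lambda')}\,\nrm{w-w'}.
\]
Each $F_j$ is $2$-smooth, because $2N^3\delta\le1$ and the penalties act on separate blocks. Therefore
\[
\nrm{\nabla f(w;\xi)-\nabla f(w';\xi)}\le2\nrm{w-w'}+23\sqrt{Q(\lambda-\lambda')}\le531\nrm{w-w'}.\qedhere
\]
\end{proof}

Define $f^r$ as in \eqref{eq:f}, but require $\lambda_j=0$ for $j>r$ and replace $\omega_{v_i}$ by $\omega_0$ for $i>r$. Then $f^r$ does not depend on $v_{r+1},\dots,v_N$.

\begin{lemma}\label{lem:chain}
(a) The functions $f(\cdot\,;\xi)$ and $f^r(\cdot\,;\xi)$ have the same maximizer $\lambda$, value and gradient at any $w$ for which
\begin{equation}\label{eq:good}
|\inner{v_r}{w_r}|\le\rho\nrm{w_r},\qquad
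|\inner{v_i}{w_i}|\le\delta\nrm{w_i}\ \text{ for } i>r,\qquad
|\inner{\xi_i}{w_i}|\le\delta\nrm{w_i}\ \text{ for all } i .
\end{equation}
(b) If $|\inner{v_N}{w_N}|\le\rho\nrm{w_N}$, then $f(w;\xi)\ge N+\sum_ih(i-N)\inner{\xi_i}{w_i}$ for every $\xi$.
\end{lemma}
\begin{proof}
For $j>r$, Lemma~\ref{lem:penalty}(b) and \eqref{eq:good} give
\[
F_r-F_j\ge1+2N^2\delta\nrm w-\tfrac12-\delta\nrm w-NJ\delta\nrm w>0 .
\]
Moving mass from $\lambda_j$ to $\lambda_r$ therefore increases the linear part of \eqref{eq:f}, and it increases no $\Lambda_i$. So the maximizer vanishes beyond $r$, and Lemma~\ref{lem:penalty}(a) completes part (a).

For part (b), put unit mass on level $N$. Then $Q(\lambda)=2N$, and Lemma~\ref{lem:penalty}(b) gives the claim.
\end{proof}

The next lemma limits what one machine learns in one round. Its second-moment change of measure is in the spirit of the planted vector bounds of \citet{ser18}.

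\begin{lemma}\label{lem:channel}
Let $D\ge K$, let $v$ be uniform on the unit sphere of $\R^D$, and let $\xi^1,\dots,\xi^K\sim\mathcal N(0,I/D)$, all independent. At each step $t\le K$, a player chooses $x^t$ and is told $\inner v{x^t}$ and $\inner{\xi^t}{x^t}$. It then chooses $\theta_t$ with $|\theta_t|\le\rho/(4\sqrt K)$ and is told $\xi^t+\theta_tv$. The event $\mathcal E$ that $|\inner v{x^t}|>\rho\nrm{x^t}$ for some $t$ satisfies
\[
\PP(\mathcal E)\le2^{K/4}e^{-D\rho^2/16}.
\]
\end{lemma}
\begin{proof}
Write a standard Gaussian vector as $G=\nrm Gv$, with $\nrm G$ independent of $v$. For the first $m$ coordinates, Jensen's inequality gives $\E e^{D\nrm{v_{1:m}}^2/4}\le\E e^{\nrm{G_{1:m}}^2/4}=2^{m/2}$. Hence, for $a>0$,
\begin{equation}\label{eq:cap}
\PP(\nrm{v_{1:m}}>a)\le2^{m/2}e^{-Da^2/4}.
\end{equation}

We may assume that each $x^t$ is a unit vector. Let $P_t$ project onto its orthogonal complement. Beyond the two scalars, step $t$ reveals only $y^t=P_t\xi^t+\theta_tP_tv$. Given $v$, the past and the two scalars, its law is $\mathcal N(\theta_tP_tv,P_t/D)$. Let $\QQ$ be the law of $v$ and the observations when $y^t$ is replaced by $P_t\xi^t$ at every step. Then
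\[
\frac{d\PP}{d\QQ}=\prod_{t\le K}\exp\Big(D\theta_t\inner{y^t}{P_tv}-\tfrac D2\theta_t^2\nrm{P_tv}^2\Big).
\]
Under $\QQ$, the square of factor $t$ has conditional expectation at most $e^{D\theta_t^2}$. So $\E_{\QQ}(d\PP/d\QQ)^2\le e^{D\rho^2/16}$.

Under $\QQ$, condition on all the $\xi^t$. The player then learns only $K$ adaptive linear measurements of $v$. Orthonormalize the $x^t$ in order, adding a new direction whenever $x^t$ is in the span of the earlier ones. By rotation invariance, the coordinates of $v$ in this system have the law of $v_{1:K}$. Thus \eqref{eq:cap} gives $\QQ(\mathcal E)\le2^{K/2}e^{-D\rho^2/4}$. By Cauchy--Schwarz, $\PP(\mathcal E)\le2^{K/4}e^{-D\rho^2/8+D\rho^2/32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=MKR$, and choose
\[
\gamma=\frac1{16\sqrt K},\qquad\rho=\frac1{2\sqrt{h_0}},\qquad\beta=\min\{1,\gamma\sqrt{h_0}\},\qquad D=\lceil4\delta^{-2}\log(20nN)\rceil .
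\]
These satisfy \eqref{eq:params}, and $d=ND$ has the stated order. Draw $v_1,\dots,v_N$ independently and uniformly from the sphere.

\paragraph{An auxiliary run.}
Run the algorithm with the following replies in round $r$. A query $w$ with sample $\xi$ receives the value and gradient of $f^r(\cdot\,;\xi)$ if $|\inner{v_r}{w_r}|\le\rho\nrm{w_r}$, and zeros otherwise. In this run, a query of round $r$ is independent of its own sample and of $v_{r+1},\dots,v_N$. Also, $v_r$ is independent of the history before round $r$, and $v_N$ is independent of the output.

Fix one machine and one round $r$. Condition on the seed, on $v_1,\dots,v_{r-1}$, on the samples of earlier rounds, and on all blocks other than $r$ of this machine's current samples. Consider a query with $|\inner{v_r}{w_r}|\le\rho\nrm{w_r}$. The maximizer $\lambda$, the value of $f^r$, and all blocks of its gradient except block $r$ depend on $(v_r,\xi_r)$ only through $\inner{v_r}{w_r}$ and $\inner{\xi_r}{w_r}$. By Lemma~\ref{lem:penalty}(b), block $r$ equals
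\begin{equation}\label{eq:block}
a''w_r+\sigma\xi_r+(a'\Lambda_1-\beta\lambda_r)v_r,\qquad\text{where }\sigma=\sum_{j\le r}\lambda_jh(r-j),
\end{equation}
and all coefficients are determined by the same two scalars. We have both $\sigma\ge\Lambda_1$ and $\sigma\ge h_0\lambda_r$. So \eqref{eq:block} can be written as $a''w_r+\sigma(\xi_r+\theta v_r)$ with
\[
|\theta|\le2\gamma\rho+\frac\beta{h_0}\le4\gamma\rho=\frac\rho{4\sqrt K},
\]
taking $\theta=0$ if $\sigma=0$. The player of Lemma~\ref{lem:channel} can therefore simulate this machine. Since $\rho\ge32\sqrt K\delta$ and $D\delta^2\ge1$, the machine violates the first condition of \eqref{eq:good} during this round with probability at most $2^{K/4}e^{-64KD\delta^2}\le e^{-D\delta^2/4}$.

\paragraph{The two runs agree.}
Let $\mathcal G$ be the event that, in the auxiliary run, every sample is typical, every query satisfies \eqref{eq:good} for its round, and $|\inner{v_N}{\hat w_N}|\le\delta\nrm{\hat w_N}$. Apart from the first condition of \eqref{eq:good}, this imposes at most four conditions per query and block, and one on the output. By independence, \eqref{eq:cap} and Gaussian tail bounds, each fails with probability at most $2e^{-D\delta^2/4}$. Thus
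\[
\PP(\mathcal G^c)\le(n+8nN+2)e^{-D\delta^2/4}\le10nNe^{-D\delta^2/4}\le\tfrac12 .
\]
On $\mathcal G$, Lemma~\ref{lem:chain}(a) and induction over the queries show that the true run, with the same seed and samples, coincides with the auxiliary run.

\paragraph{The error.}
The set of typical samples is symmetric under $\xi\mapsto-\xi$ and has probability at least $\frac12$. So Lemma~\ref{lem:chain}(b) gives $L(\hat w)\ge N/2$ on $\mathcal G$. Hence $\E L(\hat w)\ge N/4$ for some fixed $v_1,\dots,v_N$.

Finally, replace $\ell(w;\xi)$ by $\frac{HB^2}{531B_0^2}\,\ell(B_0w/B;\xi)$, which only rescales queries and replies. By Lemma~\ref{lem:valid}, the new problem satisfies both assumptions with $L^*=0$. Its error is at least
\[
\frac{HB^2\beta^2}{4\cdot531\cdot36\,N^2}.
\]
The theorem follows from $N\le2R$ and $\beta^2\ge\frac1{256}\min\{1,\log_2(2R)/K\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

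Fix a stage $s$ and write $\mu(q)=1-\sum_{t\ge1}p_tq^t$. The binomial series gives
\begin{equation}\label{eq:p}
p_t\ge0,\qquad\sum_tp_t=1-\mu(1)=1-\tau,\qquad\sum_ttp_t=-\mu'(1)\le(\tau/2)^{-1/(s+1)}=2 .
\end{equation}
The coefficients of $1/\mu$ lie in $[0,1]$, so $C_0=1$ and $0\le C_t\le t+1$. For $|q|=1$, the base of the power in \eqref{eq:coefs} has positive real part. Hence $|\arg\mu(q)|\le\frac\pi2\cdot\frac s{s+1}$, and
\begin{equation}\label{eq:phase}
\operatorname{Re}\mu(q)\ge|\mu(q)|\sin\frac\pi{2(s+1)}\ge\frac{|\mu(q)|}{s+1}.
\end{equation}

\begin{lemma}\label{lem:stage}
If a stage starts from $(y,u)$ and ends at $(y^+,u^+)$, then, conditionally on $(y,u)$,
\[
16\,\E L(y^+)+H\tau^2\,\E\nrm{u^+-w^*}^2\le4L(y)+H\tau^2\nrm{u-w^*}^2 .
\]
\end{lemma}
\begin{proof}
\emph{The coupling.} Consider an infinite rooted tree in which each node has one child for every pair $(t,a)$ with $1\le t<T$ and $1\le a\le n_t$. Put an independent sample at every node, and let $z$ be the sample at the root. For a function $X$ of the labeled tree, let $A_tX$ be its average over the $n_t$ subtrees rooted at the children $(t,a)$ of the root. For $1\le j\le T$, define
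\[
Y_j=y+\tau C_{j-1}(u-y)-\frac1{2H}\sum_{t=1}^{j-1}C_tA_tG_{j-t},\qquad G_j=\nabla\ell(Y_j;z).
\]
By induction, $(Y_j,G_j)$ has the law of $\mathsf{Sample}(j)$, and $Y_j$ is independent of $z$. These variables are bounded, since $\nrm{\nabla\ell(w;z)}\le H\nrm{w-w^*}$. All the $G_j$ now use the same sample $z$.

Let $L_j=\E L(Y_j)$, and set
\[
W_j=Y_j-\frac{G_j}{2H},\qquad\phi_j=L_j-\frac{\E\nrm{G_j}^2}{4H}.
\]
By \eqref{eq:self}, $\phi_j\ge L_j/2$. For $i\le0$, set $W_i=y$ and $\phi_i=2L(y)$. We claim that for $j\ge1$ and $i<j$,
\begin{equation}\label{eq:pairs}
\phi_j-\phi_i\le\E\inner{G_j}{W_j-W_i},\qquad\phi_j\le\E\inner{G_j}{W_j-w^*}.
\end{equation}
For $i\ge1$, and for $w^*$, this is a rearrangement of \eqref{eq:coco} with its constant weakened to $\frac1{4H}$. For $i\le0$, apply \eqref{eq:coco} to $y$ and $Y_j$ and use
\[
\tfrac1{2H}\nrm{G_j-\nabla\ell(y;z)}^2\ge\tfrac1{4H}\nrm{G_j}^2-\ell(y;z),
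\]
which follows from \eqref{eq:self}.

Give the first inequality in \eqref{eq:pairs} weight $p_{j-i}$ and the second weight $\tau$, and sum over $i$ and $j$. By \eqref{eq:p} and $\phi_j\ge L_j/2\ge0$,
\begin{equation}\label{eq:summed}
\frac\tau2\sum_{j=1}^TL_j-4L(y)\le\sum_{j=1}^T\E\Big\langle G_j,\ W_j-\sum_{t\ge1}p_tW_{j-t}-\tau w^*\Big\rangle .
\end{equation}
Each expectation on the right is an inner product of means plus an expected inner product of centered parts. We bound the two contributions separately.

\emph{The means.} Let $g_j=\E G_j$ and $u_j=u-\frac1{2H\tau}\sum_{i=1}^jg_i$. Since $C_0=1$,
\[
\E W_j-y=\tau C_{j-1}(u-y)-\frac1{2H}\sum_{t=0}^{j-1}C_tg_{j-t}.
\]
The identity $\mu(q)\sum_tC_tq^t=1/(1-q)$ then gives $\E W_j-\sum_tp_t\E W_{j-t}=\tau u_j$. So the means contribute
\[
\sum_j\tau\inner{g_j}{u_j-w^*}=2H\tau^2\sum_j\inner{u_{j-1}-u_j}{u_j-w^*}\le H\tau^2\big(\nrm{u-w^*}^2-\nrm{u_T-w^*}^2\big).
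\]

\emph{The centered parts.} We work in the complexified Hilbert space of mean-zero, square-integrable vector functions of the tree. Distinct subtrees are independent. On this space the $A_t$ therefore have orthogonal ranges, and $\nrm{A_tX}^2=\nrm X^2/n_t$. For $|q|=1$, the operator $\mathcal K(q)=\sum_{t=1}^{T-1}C_tq^tA_t$ thus satisfies
\[
\nrm{\mathcal K(q)}^2\le\sum_{t\ge1}\frac{C_t^2}{n_t}\le\frac1{(s+1)^2}\sum_{t\ge1}\frac1{(t+1)^2}\le\frac1{(s+1)^2}.
\]
Let $\nu(q)=\sum_{j=1}^T(G_j-g_j)q^j$. For $j\le T$, the centered part of $W_j-\sum_tp_tW_{j-t}$ is the coefficient of $q^j$ in $-\frac1{2H}\mu(q)(I+\mathcal K(q))\nu(q)$. By Parseval's identity, the centered parts contribute the average over $|q|=1$ of
\[
-\frac1{2H}\operatorname{Re}\big\langle\nu(q),\ \mu(q)(I+\mathcal K(q))\nu(q)\big\rangle
\le-\frac1{2H}\Big(\operatorname{Re}\mu(q)-\frac{|\mu(q)|}{s+1}\Big)\nrm{\nu(q)}^2 .
\]
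This is non-positive by \eqref{eq:phase}.

\emph{The end of the stage.} Inequality \eqref{eq:summed} now yields
\[
\frac\tau2\sum_jL_j+H\tau^2\nrm{u_T-w^*}^2\le4L(y)+H\tau^2\nrm{u-w^*}^2 .
\]
This involves only the marginal laws of the pairs $(Y_j,G_j)$, so it applies to the algorithm. There, $\E L(y^+)\le\frac1T\sum_jL_j$ by convexity. Also $\E u^+=u_T$, and independence of the calls and \eqref{eq:self} give
\[
H\tau^2\,\E\nrm{u^+-u_T}^2\le\frac1{4H}\cdot\frac\tau2\sum_j2HL_j=\frac\tau4\sum_jL_j .
\]
The lemma follows because $\tau T/4=16$.
\end{proof}

\begin{lemma}\label{lem:schedule}
If $(8(s+1))^{2(k-1)}\le K$, then stage $s$ can be run in $\lceil T/k\rceil$ rounds, with at most $K$ queries per machine and round, on a number of machines that depends only on $s$.
\end{lemma}
\begin{proof}
The calls of the stage form a finite forest, whose size depends only on $s$. Execute every call to $\mathsf{Sample}(j)$ in round $\lceil j/k\rceil$ of the stage. The calls of one round split into connected subtrees, and we give each subtree to its own machine. All other inputs to that subtree come from earlier rounds.

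If the root of a subtree has the $i$th index of its round, the subtree has $V_i$ calls, where $V_i=1+\sum_{t=1}^{i-1}n_tV_{i-t}$. Let $b=64(s+1)^2$. Since $n_t\le(s+1)^216^t\le(b/4)^t$, induction gives $V_i\le1+b^{i-1}/3\le b^{i-1}$ for $i\ge2$, starting from $V_1=1$. As $i\le k$, each machine makes at most $K$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $kR<512$, take $S=0$ and use $L(0)\le HB^2/2$. Otherwise let $S=\lfloor\log_2(kR/256)\rfloor$. Since $k\le K\le R$, we have $S\le2\log_2R-8\le R/2$ and $8(S+1)\le16\log_2(2R)$. So Lemma~\ref{lem:schedule} applies to every stage, and the number of rounds is at most $128\cdot2^S/k+S\le R$.

By Lemma~\ref{lem:stage}, the expectation of $16\cdot4^sL(y)+H\nrm{u-w^*}^2$ after stage $s$ is non-increasing in $s$. Its initial value is at most $9HB^2$. Hence $\E L(\hat w)\le4^{-S}HB^2\le2^{18}HB^2/(kR)^2$.
\end{proof}

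\section{Proof of Theorem~\ref{thm:wg}}\label{app:wg}

\begin{proof}
Use the construction of Appendix~\ref{app:lower} with $\rho=\frac12$ and $\beta=\gamma=\min\{1,\frac1{16}\sqrt{N/K}\}$, which satisfy \eqref{eq:params}. Let $L=f(\cdot\,;0)$. At a query $w$ with maximizer $\lambda$, let $p$ be the largest $i$ for which $\lambda_i>0$ or $|\inner{v_i}{w_i}|>\delta\nrm{w_i}$. Take $p=1$ if there is no such $i$. The oracle returns $\nabla L(w)$ with $\sqrt N\Lambda_1\xi_p$ added to block $p$.

This oracle is unbiased. Optimality of $\lambda$ on the segment from $0$ to $\lambda$ gives $\sum_j\lambda_jF_j(w;0)\ge Q(\lambda)$, so $L(w)\ge\frac12Q(\lambda)\ge\frac N2\Lambda_1^2$. By Lemma~\ref{lem:valid} and \eqref{eq:self}, the second moment of a reply is therefore at most $2\cdot532\,L(w)$.

Define the auxiliary run as before, using $f^r(\cdot\,;0)$ and only indices $i\le r$ in the definition of $p$. If $p<r$, then block $r$ of the reply is a multiple of $w_r$, by Lemma~\ref{lem:penalty}(a). If $p=r$, then it is $a''w_r+\sqrt N\Lambda_1(\xi_r+\theta v_r)$ with
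\[
|\theta|\le\frac{\beta+2\gamma\rho}{\sqrt N}\le\frac1{8\sqrt K}=\frac\rho{4\sqrt K}.
\]
Everything else in the reply depends on $v_r$ only through $\inner{v_r}{w_r}$, so Lemma~\ref{lem:channel} applies.

For large enough $D$, the same union bound shows that with probability at least $\frac12$, all queries satisfy \eqref{eq:good} with $\xi=0$ and the output satisfies the hypothesis of Lemma~\ref{lem:chain}(b). On this event the two runs agree and $L(\hat w)\ge N$. Rescaling with $532$ in place of $531$ gives error at least $HB^2\beta^2/(2\cdot532\cdot36N^2)$, which implies the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
In the first round, one machine runs $K$ steps of SGD from $0$ with stepsize $1/H$. By \eqref{eq:coco}, a step from $w$ decreases the squared distance to $w^*$ by at least $\frac2H\ell(w;z)$. So the average $y$ of the query points has $\E L(y)\le HB^2/(2K)$. This proves the theorem for $R\le2$.

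Let $m=\lfloor\min\{K/2,MK/R\}\rfloor$. If $m=0$, then $K=1$ or $MK<R$, and \eqref{eq:ws} proves the theorem. Otherwise, start from $y$ and $u=0$ and run $T=\lfloor(R-1)/2\rfloor$ epochs of two rounds each.

In epoch $j$, let $\tau=3/(j+4)$. In its first round, the machines average $MK$ gradients at $y$ to obtain $\hat g$. In its second round, one machine sets $u_0=u$ and, for $0\le t<m$, computes
\begin{align*}
x_t&=(1-\tau)y+\tau u_t,\qquad G_t=\nabla\ell(x_t;z_t)-\nabla\ell(y;z_t)+\hat g,\\
u_{t+1}&=\operatorname*{arg\,min}_{x}\Big\{\inner{G_t}x+2H\tau\Big(\nrm{x-u_t}^2+\frac1m\nrm{x-u}^2\Big)\Big\}.
\end{align*}
Define $x_m$ by the same formula, and let $\bar u=\frac1m\sum_{t=1}^mu_t$. The epoch returns $y^+=\frac1m\sum_{t=1}^mx_t$ and $u^+=(u_m+\bar u)/2$.

Condition on $(y,u)$. Write $G_t=\nabla L(x_t)+e+\zeta_t$, where $e=\hat g-\nabla L(y)$. Then $\E e=0$ and $\E\nrm e^2\le2HL(y)/(MK)$. Given the past, $\zeta_t$ has mean zero, and by \eqref{eq:coco} its second moment is at most $2HD_t$, where $D_t=L(y)-L(x_t)-\inner{\nabla L(x_t)}{y-x_t}$.

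Smoothness and convexity give
\[
L(x_{t+1})\le(1-\tau)(L(y)-D_t)+\tau\inner{\nabla L(x_t)}{u_{t+1}-w^*}+\frac{H\tau^2}2\nrm{u_{t+1}-u_t}^2 .
\]
With $r_t=\nrm{u_t-w^*}^2$, the optimality of $u_{t+1}$ gives
\[
\tau\inner{G_t}{u_{t+1}-w^*}\le2H\tau^2\Big(r_t-r_{t+1}+\frac{r_0-r_{t+1}}m-\nrm{u_{t+1}-u_t}^2-\frac{\nrm{u_{t+1}-u}^2}m\Big).
\]
Since $\E\inner{\zeta_t}{u_t-w^*}=\E\inner e{u-w^*}=0$, Young's inequality gives
\begin{align*}
-\tau\E\inner{\zeta_t}{u_{t+1}-w^*}&\le\tfrac13\E D_t+\tfrac32H\tau^2\E\nrm{u_{t+1}-u_t}^2,\\
-\tau\E\inner{e}{u_{t+1}-w^*}&\le\frac{m}{4MK}L(y)+\frac{2H\tau^2}m\E\nrm{u_{t+1}-u}^2 .
\end{align*}
Add these four inequalities, use $1-\tau\ge\frac13$, and average over $t$. By convexity of $L$ and of the squared norm,
\[
\E L(y^+)+\frac{4H\tau^2}m\E\nrm{u^+-w^*}^2\le\Big(1-\tau+\frac m{4MK}\Big)L(y)+\frac{4H\tau^2}m\nrm{u-w^*}^2 .
\]
We have $\frac m{4MK}\le\frac1{4R}\le\frac1{j+4}$, so the factor multiplying $L(y)$ is at most $\frac{j+2}{j+4}\le\frac{(j+3)^2}{(j+4)^2}$. Multiply by $(j+4)^2$ and telescope. The final value $\hat w$ of $y$ satisfies
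\[
(T+4)^2\,\E L(\hat w)\le\frac{8HB^2}K+\frac{36HB^2}m .
\]
The theorem follows from $T+4\ge R/2$ and $m\ge\frac12\min\{K/2,MK/R\}$.
\end{proof}

\end{document}
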